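\documentclass{article}
\usepackage{times,bm}
\usepackage{amssymb,amsfonts,amsmath}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\title{Simulated Annealing: A short proof of the\\
finite-time guarantee on continuous domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Lecchini-Visintini, Lygeros and Maciejowski proved that a sample from
the density proportional to $[U+\delta]^J$ is an approximate global
optimizer of $U$, with an explicit confidence valid for {\it every}
criterion $U$ with values in $[0,1]$. We derive their theorem from one
comparison of two integrals and one monotone limit. The auxiliary
measure, its quantile and the intermediate notion of optimizer on which
the original proof is built are not needed. The same argument yields a
higher confidence, which is the best possible.
\end{abstract}

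A random search for the maximum of a function $U$ must be stopped at
some point, and its user then needs to know how far the output can be
trusted. For simulated annealing \cite{KGV} on a finite domain, one can
bound the probability that the output is an exact maximizer, see
e.g.~\cite{Mitra}. On a continuous domain the maximizers typically form
a null set, and one has to ask for less.

Lecchini-Visintini, Lygeros and Maciejowski \cite{LLM07}, building on
the work of Vidyasagar \cite{Vidyasagar}, ask for a point whose value is
exceeded by more than $\epsilon$ on at most a fraction $\alpha$ of the
domain. Their main result \cite[Theorem 1]{LLM07} bounds from below the
probability of obtaining such a point at equilibrium, with no regularity
required of $U$. The same bound is stated in \cite[Theorem 2]{LLM10} for
domains of finite measure. In this paper we give a proof of a few lines
which covers both statements over their whole range of parameters. We
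know of no earlier simplification of the proof in \cite{LLM07}.

Both ingredients of our argument are familiar. The first is to compare
the weights of a sublevel set and a superlevel set separated by a gap.
This is the standard device of Laplace's method, see e.g.~\cite{Hwang}.
It gives the accuracy bound of McSherry and Talwar for the exponential
mechanism \cite{MT}, and it is also one of the steps in
\cite[Appendix A]{LLM07}. The second is the routine limit by which one
shows that $P\{F(X)\leq p\}\leq p$ when $F$ is the distribution function
of $X$. What we add is the observation that the comparison can be made
directly at the value of any point which {\it fails} to be an
approximate optimizer. The failure itself supplies all the estimates
required. No result from the cited works is used in our proofs.

We set up the notation in {\it Simulated annealing}, and in
{\it Convergence} we explain why it is enough to work at equilibrium.
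{\it Finite-time guarantees} contains the theorem and its consequences,
and {\it Conclusions} summarizes them. The theorem is proved in
Appendix A and shown to be sharp in Appendix B.

\section{Simulated annealing}

Simulated annealing runs a Markov chain, usually of Metropolis-Hastings
type, whose equilibrium distribution favors high values of the
criterion. The preference is strengthened during the run by lowering a
temperature. Only the final equilibrium distribution enters our main
argument.

\subsection{Our setting}

Throughout, $\bm{\Theta}\subset\mathbb{R}^N$ has finite positive
Lebesgue measure, $\lambda$ is the uniform probability distribution on
$\bm{\Theta}$, and $U:\bm{\Theta}\rightarrow[0,1]$ is a measurable
function to be maximized. This includes the bounded domains of
\cite{LLM07}, where measurability and positive volume are implicit.
Given an inverse temperature $J>0$ and an offset $\delta>0$, the target
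of the chain is the probability distribution
$$
\pi^{(J)}(d\theta)\propto[U(\theta)+\delta]^J\,\lambda(d\theta)\,.
$$
We abbreviate $\{\theta\in\bm{\Theta}:U(\theta)\leq u\}$ to
$\{U\leq u\}$, and similarly for other level sets.

\section{Convergence}

Write $\bm{\theta}_k$ for the state after $k$ steps and
$P_{\bm{\theta}_k}$ for its law. With the total variation distance
$\|\mu_1-\mu_2\|_{TV}=\sup_A|\mu_1(A)-\mu_2(A)|$, every measurable set
$A$ satisfies
\begin{equation}\label{eq:tv}
P_{\bm{\theta}_k}(A)\geq
\pi^{(J)}(A)-\|P_{\bm{\theta}_k}-\pi^{(J)}\|_{TV}\,.
\end{equation}
As pointed out in \cite{LLM07}, keeping $J$ finite allows the last term
to be controlled by the convergence theory of Markov chains, surveyed in
\cite{RR}. The remaining task is to bound $\pi^{(J)}(A)$ from below when
$A$ is the set of acceptable outputs.

\section{Finite-time guarantees}

The acceptable outputs are those of \cite[Definition 1]{LLM07}.

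\begin{definition}
A point $\theta\in\bm{\Theta}$ is an approximate global optimizer of $U$
with value imprecision $\epsilon$ and residual domain $\alpha$, or an
$(\epsilon,\alpha)$-optimizer for short, if
$\lambda\{U>U(\theta)+\epsilon\}\leq\alpha$.
\end{definition}

\begin{theorem}\label{th:main}
Let $J>0$, $\delta>0$, $\alpha\in(0,1]$ and $\epsilon\in[0,1]$, and put
\begin{equation}\label{eq:R}
R=\left[1-\frac{\epsilon}{1+\delta}\right]^{J}\frac{1-\alpha}{\alpha}\,.
\end{equation}
A point drawn from $\pi^{(J)}$ is an $(\epsilon,\alpha)$-optimizer of
$U$ with probability at least $1/(1+R)$. In particular, this probability
is at least
\begin{equation}\label{eq:sigma}
\sigma=\left(1+\left[\frac{1+\delta}{\epsilon+1+\delta}\right]^{J}
\left[\frac{1}{\alpha}\,\frac{1+\delta}{\epsilon+\delta}-1\right]
\frac{1+\delta}{\delta}\right)^{-1}.
\end{equation}
\end{theorem}

The proof is in Appendix A. The last assertion, for $J\geq1$, is
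\cite[Theorem 1]{LLM07}.

{\it Remark 1:} The proof in \cite{LLM07} introduces a third measure
$\pi_\delta\propto[U+\delta]\lambda$ and a second, multiplicative notion
of optimizer relative to $\pi_\delta$, with two parameters of its own.
It identifies these optimizers through a quantile of $U+\delta$ under
$\pi_\delta$, estimates the volumes on each side of the quantile, and
compares two integrals. It then proves that the second notion implies
the first, and inverts the change of parameters. Of these steps we keep
only the comparison of integrals, together with one use of the
continuity of measure. The factors $(1+\delta)/\delta$ and
$(1+\delta)/(\epsilon+\delta)$ in (\ref{eq:sigma}) come from the two
passages between $\pi_\delta$ and Lebesgue measure, which is why they
are absent from (\ref{eq:R}).

The guarantee after finitely many steps, \cite[Theorem 2]{LLM07},
improves accordingly.

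\begin{theorem}\label{th:finite}
Under the hypotheses of Theorem \ref{th:main}, the state $\bm{\theta}_k$
is an $(\epsilon,\alpha)$-optimizer of $U$ with probability at least
$1/(1+R)-\|P_{\bm{\theta}_k}-\pi^{(J)}\|_{TV}$.
\end{theorem}

To see this, take $A$ in (\ref{eq:tv}) to be the set of
$(\epsilon,\alpha)$-optimizers and apply Theorem \ref{th:main}.

In Appendix B we show that no number larger than $1/(1+R)$ is valid in
Theorem \ref{th:main} for all $U$. Hence, for
$\epsilon,\alpha,\gamma\in(0,1)$, the target $\pi^{(J)}$ gives
confidence at least $\gamma$ for every criterion if and only if
$R\leq(1-\gamma)/\gamma$, that is,
$$
J\,\log\frac{1+\delta}{1+\delta-\epsilon}\;\geq\;
\log\frac{\gamma}{1-\gamma}+\log\frac{1-\alpha}{\alpha}\,.
$$
For $\epsilon=\alpha=0.01$, $\gamma=0.99$ and $\delta=0.15$, the
sufficient condition in \cite{LLM10} leads to $J=1540$, whereas $J=1053$
is enough.

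{\it Remark 2:} In \cite{LLM07,LLM10} a positive offset is selected by
optimizing the confidence bound over $\delta$. Since $R$ is
non-decreasing in $\delta$, the exact worst-case confidence at
equilibrium never gains from a larger offset. The offset may still help
the chain to converge, a question which we do not address.

\section{Conclusions}

We have obtained the confidence bound of \cite{LLM07} directly from the
definition of an approximate global optimizer. The argument also
determines the exact worst-case confidence at equilibrium. Any further
gain in that term must therefore come from assumptions on the criterion
or from a different target distribution.

\appendix

\section{Proof of Theorem \ref{th:main}}

Call a level $u\in[0,1]$ {\it poor} if $\lambda\{U>u+\epsilon\}>\alpha$.
Thus $\theta$ fails to be an $(\epsilon,\alpha)$-optimizer exactly when
$U(\theta)$ is poor. If no level is poor, no point fails.

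Let $u$ be poor. The set $\{U>u+\epsilon\}$ is non-empty, so
$u+\epsilon<1$. It is disjoint from $\{U\leq u\}$, so
$\lambda\{U\leq u\}\leq1-\alpha$. Therefore
\begin{align*}
\frac{\pi^{(J)}\{U\leq u\}}{\pi^{(J)}\{U>u\}}
&\leq\frac{\int_{\{U\leq u\}}[U+\delta]^J\,d\lambda}
          {\int_{\{U>u+\epsilon\}}[U+\delta]^J\,d\lambda}
\leq\frac{[u+\delta]^J\,(1-\alpha)}{[u+\epsilon+\delta]^J\,\alpha}\\
&=\left[1-\frac{\epsilon}{u+\epsilon+\delta}\right]^J
  \frac{1-\alpha}{\alpha}\leq R\,,
\end{align*}
that is, $\pi^{(J)}\{U\leq u\}\leq R/(1+R)$.

Every level below a poor level is poor, so the poor levels form an
interval $[0,s]$ or $[0,s)$. The failing points then form the set
$\{U\leq s\}$ or $\{U<s\}$. Taking $u=s$ in the first case and letting
$u\uparrow s$ in the second, we find that this set has probability at
most $R/(1+R)$. This is the first assertion.

Finally, $1/(1+R)\geq\sigma$ follows on multiplying three inequalities
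between non-negative numbers:
$$
1-\frac{\epsilon}{1+\delta}\leq\frac{1+\delta}{\epsilon+1+\delta}\,,
\qquad
\frac{1-\alpha}{\alpha}\leq
\frac1\alpha\,\frac{1+\delta}{\epsilon+\delta}-1\,,
\qquad
1\leq\frac{1+\delta}{\delta}\,,
$$
with the first raised to the power $J$. The first holds because its
right side equals $1-\epsilon/(\epsilon+1+\delta)$, and the second
because $\epsilon\leq1$. \hfill$\Box$

\section{Sharpness of Theorem \ref{th:main}}

If $\alpha=1$ or $\epsilon=1$ then $1/(1+R)=1$, which cannot be
improved. Otherwise let $0<\eta<\min\{1-\alpha,\,1-\epsilon\}$, and
intersect $\bm{\Theta}$ with a half-space to obtain a set $A$ with
$\lambda(A)=\alpha+\eta$. Put $U=1$ on $A$ and $U=1-\epsilon-\eta$
elsewhere. The $(\epsilon,\alpha)$-optimizers are exactly the points of
$A$, and
$$
\pi^{(J)}(A)=\left(1+\left[1-\frac{\epsilon+\eta}{1+\delta}\right]^J
\frac{1-\alpha-\eta}{\alpha+\eta}\right)^{-1},
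$$
which tends to $1/(1+R)$ as $\eta\downarrow0$. \hfill$\Box$

\end{document}
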